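# Crown decompositions as level sets of one fractional vertex cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chlebík and Chlebíková decomposed every graph with positive vertex weights into a strong crown, a sequence of irreducible crowns and a crown-free kernel, any of which may be absent. They also described how all minimum vertex covers meet the crowns. We give a short proof of this result. The parts are the level sets of a single optimal fractional vertex cover in general position, and their properties follow from one averaging lemma. This structural argument uses no matchings, duality or induction, and it assumes neither half-integrality nor the Nemhauser–Trotter theorem. An explicit formula produces the required cover after one maximum flow computation, within the original time bounds.

*Keywords:* Vertex cover; Crown reductions; Linear programming relaxation

## 1. Introduction

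We consider the following problem and its linear relaxation.

*Minimum Weighted Vertex Cover (Min-w-VC):*

**Instance:** A finite simple graph $G=(V,E)$ and weights $w:V\to(0,\infty)$.

**Feasible solution:** A set $C\subseteq V$ that meets every edge.

**Goal:** Minimize $w(C)=\sum_{v\in C}w(v)$.

In the relaxation, $C$ is replaced by a *fractional cover*: a function $y:V\to[0,1]$ with $y(u)+y(v)\ge1$ on every edge $uv$. It is *half-integral* (HI) if its values lie in $\{0,\frac12,1\}$.

**Earlier work:** Nemhauser and Trotter [13] showed that the integral values of a minimum HI cover extend to a minimum vertex cover. Picard and Queyranne [14] showed that there is a unique maximal set on which an optimum is integral. Hammer, Hansen and Simeone [8] showed that an integral value shared by all optima is respected by every minimum vertex cover.

Chlebík and Chlebíková [4] connected these facts with the crown reductions of Chor, Fellows and Juedes [5], and refined them to a decomposition into irreducible parts. This decomposition, Theorems 6 and 10 of [4], is our subject. Their proof develops pivots, strong crowns and fractional deficiency. It then proves a weighted Dulmage–Mendelsohn theorem [6], applies it to the bipartite double of $G$, and rearranges the blocks into a symmetric order. For related unweighted results see [3].

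The closest later treatment I know is by Iwata, Oka and Yoshida [10, Section 3], who compute the final kernel. They quote the Nemhauser–Trotter results, characterize removable strong components of a residual network, and verify that each removal preserves an optimal primal–dual pair. Koana et al. [12] relate that algorithm to unweighted crowns. Boros, Hammer and Tavares [2] use similar networks in quadratic binary optimization.

**The present approach:** An HI cover has only three values, so it cannot display a long sequence of crowns. We use instead an optimal fractional cover with as few coincidences among its values as possible. Its level sets are the parts, their values give the order, and the reflection $t\mapsto1-t$ pairs each crown with its head. Edges between different pairs are slack, so each pair can be perturbed separately. One lemma then handles the strong crown, the irreducible crowns and the kernel together.

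Small perturbations are a familiar way to prove the Nemhauser–Trotter theorem (see [11]). Relative interior optima are known to detect the values shared by all optima (see [16]). What is added here is the use of general position to obtain the whole ordered decomposition.

Section 2 proves the lemma. Section 3 proves the decomposition and gives the algorithm. Section 4 deduces the results of [4] on uniqueness of kernels and on König–Egerváry graphs.

**Preliminaries:** $N(U)$ is the set of vertices with a neighbor in $U$. For a function $y$ on a subset of $V$, put $w(y)=\sum w(v)y(v)$, summed over its domain. A fractional cover of minimum weight is called *optimal*; one exists by compactness.

Write $VC(G,w)$ and $VC^*(G,w)$ for the sets of minimum vertex covers and minimum HI covers, and $vc(G,w)\ge vc^*(G,w)$ for their weights. Put $\operatorname{def}^*(G,w)=w(V)-2vc^*(G,w)$. The sets $V_0^*$, $V_1^*$ and $K_{\min}$ consist of the vertices at which *every* member of $VC^*(G,w)$ equals $0$, $1$ and $\frac12$, respectively. The set $K_{\max}$ consists of those at which *some* member equals $\frac12$.

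## 2. Kernelization by generic fractional covers

**Definition 1.** A *tie* of a fractional cover $x$ is an equation of the form
$$x(u)=0\qquad\text{or}\qquad x(u)+x(v)=1$$
that $x$ satisfies. Here $u,v\in V$ need not be adjacent or distinct. An optimal cover is *generic* if no optimal cover has fewer ties.

A generic cover clearly exists; fix one, $x$. Put $t_0=0$. Let $t_1<\dots<t_s$, where $s\ge0$, be the numbers $t\in(0,\frac12)$ such that $t$ or $1-t$ is a value of $x$. Define
$$I_i=x^{-1}(t_i),\qquad H_i=x^{-1}(1-t_i),\qquad B_i=I_i\cup H_i,\qquad K=x^{-1}(\tfrac12).$$
The *blocks* $B_0,\dots,B_s,K$ partition $V$, with $B_0$ and $K$ possibly empty. Call an edge $uv$ *tight* if $x(u)+x(v)=1$. A tight edge lies inside $K$ or joins $I_i$ to $H_i$ for some $i$. In particular, no tight edge leaves a block.

**Lemma 1.** *For $i\ge1$ we have $w(I_i)=w(H_i)>0$. Hence $w(x|_{B_i})=w(H_i)$ for all $i\ge0$.*

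*Let $B$ be a block, and let $y:B\to[0,1]$ satisfy $y(u)+y(v)\ge1$ on the tight edges inside $B$. Then $w(y)\ge w(x|_B)$. If equality holds, then*

*(a) for $B=B_0$ or $B=K$, we have $y=x|_B$;*

*(b) for $B=B_i$ with $i\ge1$, there is a number $a$ such that $y\equiv a$ on $I_i$ and $y\equiv1-a$ on $H_i$.*

**Proof.** Let $z=(1-\varepsilon)x+\varepsilon y$ on $B$, and $z=x$ elsewhere. As no tight edge leaves $B$, the function $z$ satisfies the constraints of all tight edges. For small $\varepsilon>0$ it also satisfies the other edge constraints, and it has no tie that $x$ lacks. Optimality of $x$ gives
$$0\le w(z)-w(x)=\varepsilon\bigl(w(y)-w(x|_B)\bigr),$$
which is the required inequality.

For $i\ge1$, take for $y$ the indicator functions of $I_i$ and of $H_i$. Both $w(I_i)$ and $w(H_i)$ are then at least their weighted mean $t_iw(I_i)+(1-t_i)w(H_i)$. So they are equal, and they are positive because $B_i\ne\emptyset$.

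Finally, suppose that $w(y)=w(x|_B)$. Then $z$ is optimal, so by genericity it retains every tie of $x$. Ties are linear equations, so $y$ satisfies all ties of $x$ within $B$. On $K$ they give $2y(u)=1$ for each $u$. On $B_0$ they give $y\equiv0$ on $I_0$, and then $w(y)=w(H_0)$ forces $y\equiv1$ on $H_0$. On $B_i$ with $i\ge1$ they give $y(u)+y(v)=1$ for all $u\in I_i$ and $v\in H_i$. This is (b), as both sets are nonempty. □

For indicator functions the lemma says:

> $(*)$ If $S\subseteq B_i$ meets every edge between $I_i$ and $H_i$, then $w(S)\ge w(H_i)$. Equality holds only if $S=H_i$, or if $i\ge1$ and $S=I_i$.

## 3. Decomposition into level sets

The next theorem contains all structural assertions of [4, Theorems 6 and 10]. The latter theorem concerns the case $\operatorname{def}^*(G,w)=0$, in which $I_0=H_0=\emptyset$.

**Theorem 1.** *Let $G=(V,E)$ have weights $w:V\to(0,\infty)$. Let $I_i,H_i,K$ be the level sets of a generic cover, and put $M=V\setminus B_0$. Then:*

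*(i) $H_i=N(I_i)\setminus\bigcup_{j<i}H_j$ for $0\le i\le s$. In particular, $\bigcup_i I_i$ is independent, and no edge joins $I_0$ to $M$.*

*(ii) If $\emptyset\ne U\subseteq H_0$, then $w(N(U)\cap I_0)>w(U)$. For $i\ge1$ we have $w(I_i)=w(H_i)=vc(G[B_i],w)$, and $w(N(T)\cap H_i)>w(T)$ whenever $\emptyset\ne T\subsetneq I_i$.*

*(iii) Every $C\in VC(G,w)$ has $C\cap B_0=H_0$, and $C\cap B_i\in\{I_i,H_i\}$ for $i\ge1$. If $H_i$ is not independent, then $C\cap B_i=H_i$.*

*(iv) A set $C'\subseteq M$ is a (minimum) vertex cover of $G[M]$ if and only if $H_0\cup C'$ is a (minimum) vertex cover of $G$.*

*(v) For $0\le k\le s$, let $x_k$ equal $0$ on $\bigcup_{i\le k}I_i$, $1$ on $\bigcup_{i\le k}H_i$, and $\frac12$ elsewhere. Then $x_k\in VC^*(G,w)$. Moreover,*
$$I_0=V_0^*,\qquad H_0=V_1^*,\qquad M=K_{\max},\qquad K=K_{\min}.$$

*(vi) $vc(G[M],w)\ge vc^*(G[M],w)=\frac12w(M)$. Also $\operatorname{def}^*(G,w)=w(I_0)-w(H_0)$, and this is zero exactly when $I_0=\emptyset$.*

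*(vii) If $K\ne\emptyset$, the constant $\frac12$ is the only member of $VC^*(G[K],w)$, and $vc(G[K],w)>vc^*(G[K],w)$.*

**Proof.** (i) A neighbor of $I_i$ has value at least $1-t_i$, so it lies in $H_0\cup\dots\cup H_i$. If some $v\in H_i$ had no neighbor in $I_i$, then $S=H_i\setminus\{v\}$ would contradict $(*)$.

(ii) The two strict inequalities are $(*)$ applied to
$$S=(H_0\setminus U)\cup(N(U)\cap I_0)\qquad\text{and}\qquad S=(I_i\setminus T)\cup(N(T)\cap H_i).$$
Indeed, the first set differs from $H_0$, and the second from both $I_i$ and $H_i$. Lemma 1 gives $w(I_i)=w(H_i)$. The set $H_i$ covers $G[B_i]$ by (i), and it is minimum by $(*)$.

(iii) By (i), the set $(C\cap K)\cup\bigcup_iH_i$ is a vertex cover. Hence $\sum_i w(C\cap B_i)\le\sum_i w(H_i)$, so each $S=C\cap B_i$ gives equality in $(*)$. The alternative $S=I_i$ is impossible if $H_i$ contains an edge.

(iv) The statement about covers follows from $N(I_0)=H_0$. The statement about minimum covers then follows because, by (iii), every minimum cover of $G$ has the form $H_0\cup C'$.

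(v) By (i), $x_k$ is a fractional cover. It has the same weight as $x$ on every block, so it is optimal and belongs to $VC^*(G,w)$. Thus every $y\in VC^*(G,w)$ has $w(y)=w(x)$ and gives equality in Lemma 1 on every block. Therefore $y=x$ on $B_0\cup K$. On the other hand, $x_0$ equals $\frac12$ throughout $M$, while $x_s$ equals $\frac12$ only on $K$. The four identities follow.

(vi) Sum Lemma 1 over the blocks in $M$. Every HI cover of $G[M]$ has weight at least $w(x|_M)=\frac12w(M)$, and the constant $\frac12$ attains this bound. Next, $\operatorname{def}^*(G,w)=w(V)-2w(x_0)=w(I_0)-w(H_0)$. If $I_0\ne\emptyset$, this is positive by $(*)$ with $S=I_0$. If $I_0=\emptyset$, then $H_0=N(I_0)=\emptyset$.

(vii) By Lemma 1 for $B=K$, every fractional cover of $G[K]$ other than the constant $\frac12$ has weight greater than $\frac12w(K)$. □

### 3.1. Computation from a fractional w-matching

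It remains to prove the time bounds. A *fractional $w$-matching* is a function $\lambda:E\to[0,\infty)$ with $\sum_{u\in N(v)}\lambda(uv)\le w(v)$ for all $v$. A vertex is *unsaturated* if its inequality is strict. Adjacent vertices $u,v$ are *mates* if $\lambda(uv)>0$.

Maximizing $\lambda(E)$ is the linear program dual to the fractional cover problem; the bounds $y\le1$ do not affect the optimum. For a maximum $\lambda$, complementary slackness [15] states:

> (CS) A fractional cover $y$ is optimal if and only if it vanishes on all unsaturated vertices and satisfies $y(u)+y(v)=1$ for all mates $u,v$.

The digraph below is a compressed form of the residual network used in [2, 10]. Comparing the ranks of complementary vertices is the device of the 2-SAT algorithm of Aspvall, Plass and Tarjan [1]. For real weights, running time counts arithmetic operations and comparisons.

**Theorem 2.** *For a graph with positive weights, a generic cover and its ordered level sets can be computed in polynomial time. For unit weights the time is $O(|E|\sqrt{|V|})$, plus $O(|V|)$ to list any isolated vertices.*

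**Proof.** *Construction.* Take a maximum $\lambda$. Define a digraph $D$ on $V$ with an arc $u\to v$ whenever some neighbor $p$ of $u$ is a mate of $v$. By (CS), every optimal $y$ satisfies $y(u)\ge1-y(p)=y(v)$ on such an arc.

Let $R$ consist of the unsaturated vertices and all vertices reachable from them in $D$. Every optimal $y$ vanishes on $R$, so $R$ is independent. Put $r=0$ on $R$. Give the strong components of $D-R$ distinct ranks $r\in\{1,\dots,|V|\}$ in reverse topological order. Then $r$ never increases along an arc of $D$, and every optimal $y$ is constant on each level set of $r$.

Each $v\notin R$ is saturated, so we can choose a mate $v'$ of it. With $\delta=1/(2|V|+1)$, define
$$x(v)=\begin{cases}\delta\,r(v)&\text{if } v\in R\text{ or } r(v)<r(v'),\\[2pt] \frac12&\text{if } v\notin R\text{ and } r(v)=r(v'),\\[2pt] 1-\delta\,r(v')&\text{if } v\notin R\text{ and } r(v)>r(v').\end{cases}$$
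The three cases give values below, equal to and above $\frac12$, respectively. Also $x^{-1}(0)=R$.

*Optimality.* Consider an edge $uv$ with $x(u)\le x(v)$. Then $v\notin R$, as $R$ is independent.

Suppose that $x(u)<\frac12$. Then
$$r(v')\le r(u)<r(v).$$
The first inequality holds because $u\to v'$. The second is clear if $u\in R$; otherwise $v\to u'$ gives $r(u)<r(u')\le r(v)$. Hence $x(u)+x(v)=1+\delta(r(u)-r(v'))\ge1$. If $u,v$ are mates, then also $v'\to u$, and equality holds.

Suppose that $x(u)\ge\frac12$. The edge constraint is then immediate. If $u,v$ are mates, the arcs $u'\to v$ and $v'\to u$ give
$$r(u)\ge r(u')\ge r(v)\ge r(v')\ge r(u),$$
so $x(u)=x(v)=\frac12$. Thus $x$ is a fractional cover, and it is optimal by (CS).

*Genericity.* It suffices to show that every optimal $y$ satisfies every tie of $x$.

- If $x(u)=0$, then $u\in R$ and $y(u)=0$.
- If $x(u)+x(v)=1$ with $x(u)<\frac12$, then $r(u)=r(v')$. So $y(u)=y(v')=1-y(v)$.
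- The remaining ties involve only vertices $u$ with $x(u)=\frac12$. For these $r(u)=r(u')$, so $y(u)=y(u')=\frac12$.

*Running time.* We obtain $\lambda$ by the usual flow construction. Take two copies $v^L,v^R$ of each vertex. Add arcs of capacity $w(v)$ from a source to $v^L$ and from $v^R$ to a sink. For each edge $uv$, add uncapacitated arcs $u^Lv^R$ and $v^Lu^R$.

Averaging a flow over these two arcs gives a fractional $w$-matching of half its value. Conversely, putting $\lambda(uv)$ on both gives a flow of value $2\lambda(E)$. So a maximum flow, computable in $O(|V|^3)$ operations [7], gives a maximum $\lambda$. The arcs of $D$ can be listed in time $O(|V||E|)$. Finding $R$, ranking the strong components [17] and bucket sorting the values of $x$ take time linear in the size of $D$.

For unit weights, first put the isolated vertices into $I_0$. The flow is then given by a maximum bipartite matching, found in time $O(|E|\sqrt{|V|})$ [9]. Each vertex has at most two mates, so $D$ has at most $4|E|$ arcs, and all remaining steps take linear time. □

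This completes the proof of Theorems 6 and 10 of [4].

## 4. Applications

We now recover Theorems 5 and 8 and Corollary 1 of [4].

**Definition 2.** A nonempty independent set $J$ is a *crown* if $w(N(U)\cap J)\ge w(U)$ for every nonempty $U\subseteq N(J)$. It is *strong* if all these inequalities are strict. A *(strong) crown decomposition* is a partition $(J,N(J),Q)$ of $V$ in which $J$ is a (strong) crown or is empty.

**Corollary 1.** *Let $G$ have positive weights, and put $I=\bigcup_iI_i$ and $H=\bigcup_iH_i$.*

*(a) $(V_0^*,V_1^*,K_{\max})$ is the unique strong crown decomposition $(J,N(J),Q)$ for which $G[Q]$ has no strong crown.*

*(b) $(I,H,K_{\min})$ is a crown decomposition whose last part induces a graph with no crown. Every such decomposition has last part $K_{\min}$, and it consists of the sets on which some minimum HI cover equals $0$, $1$ and $\frac12$.*

**Proof.** By Theorem 1, $(I_0,H_0,M)$ is a strong crown decomposition. For $U\subseteq H_i$, applying $(*)$ to $(H_i\setminus U)\cup(N(U)\cap I_i)$ gives $w(N(U)\cap I_i)\ge w(U)$. Summing over $i$ shows that $(I,H,K)$ is a crown decomposition.

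Now take any crown decomposition $(J,N(J),Q)$ and any HI cover $y$. Let $U_1$ and $U_2$ be the subsets of $N(J)$ where $y\le\frac12$ and $y=0$, respectively. Then
$$2w(y|_J)\ge w(N(U_1)\cap J)+w(N(U_2)\cap J)\ge w(U_1)+w(U_2)=2w(N(J))-2w(y|_{N(J)}).$$
Hence $w(y)\ge w(N(J))+vc^*(G[Q],w)$. This bound is attained by extending any minimum HI cover of $G[Q]$ by $0$ on $J$ and $1$ on $N(J)$. So all such extensions are minimum, and every minimum $y$ restricts to a minimum HI cover of $G[Q]$. For a strong decomposition, equality also forces $U_1=\emptyset$ and then $y|_J\equiv0$. In that case $J\subseteq V_0^*$.

These observations and Theorem 1 apply to every weighted graph. They show that a graph has no strong crown exactly when its set $I_0$ is empty, that is, when the constant $\frac12$ is a minimum HI cover. Likewise, it has no crown exactly when its set $I$ is empty, that is, when this constant is its only minimum HI cover. By Theorem 1(vi) and (vii), $G[M]$ has no strong crown and $G[K]$ has no crown.

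For uniqueness, suppose that $G[Q]$ has no strong crown. Extending the constant $\frac12$ from $Q$ gives a minimum HI cover of $G$, so $V_0^*\subseteq J$ and $K_{\min}\subseteq Q$. For a strong decomposition this gives $J=V_0^*$, proving (a). If $G[Q]$ has no crown at all, every minimum HI cover of $G$ equals $\frac12$ on $Q$. Then $Q=K_{\min}$, proving (b). □

A weighted graph is *König–Egerváry* (a KEG) if $vc(G,w)=vc^*(G,w)$.

**Corollary 2.** *Within the time bounds of Theorem 2 one can decide whether a graph with positive weights is a KEG and, if so, find a minimum vertex cover. For a KEG, the vertices in all minimum vertex covers, and those in none, can be found in polynomial time.*

**Proof.** If $K=\emptyset$, then $x_s$ is an integral optimum. Conversely, an integral optimum forces $K=K_{\min}=\emptyset$. This proves the first assertion. For a KEG and any $S\subseteq V$,
$$vc(G,w)=vc^*(G,w)\le w(S)+vc^*(G-S,w)\le w(S)+vc(G-S,w).$$
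The last term is the least weight of a vertex cover containing $S$. So $S$ lies in a minimum cover exactly when both inequalities are equalities. Theorem 2 and the first assertion let us test this. Finally, $v$ belongs to no minimum cover exactly when $S=\{v\}$ fails the test, and to all of them exactly when $S=N(v)$ fails it. □

## 5. Concluding remarks

The structure theorem rests on a single operation: moving a generic optimum slightly towards another cover on one block. Duality and flows enter only in computing that optimum. Even the existence of a half-integral optimum is a consequence of the argument, by Theorem 1(v).
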